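# An Approximation Scheme for Minimum-Cost $k$-Edge-Connected Spanning Subgraphs in Minor-Free Graphs, for Fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time approximation scheme for the minimum-cost $k$-edge-connected spanning subgraph problem, for every fixed $k$, in every class of graphs that excludes a fixed minor. Edge costs are arbitrary non-negative numbers and no edge may be duplicated. In the same graphs we also treat every proper cut requirement bounded by a fixed $k$, including generalized Steiner network. For these requirements the error is additive: an arbitrarily small fraction of the total edge cost. Both algorithms are local searches over exchanges of unbounded size and bounded width.

## 1 Introduction

Let $G=(V,E)$ be a connected loopless multigraph with $m$ edges and costs $c:E\to\mathbb Q_+$. Williamson, Goemans, Mihail and Vazirani [24] studied the integer program

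$$(IP)\qquad \min\Big\{\sum_{e\in E}c_ex_e\ :\ \sum_{e\in\delta(U)}x_e\ge f(U)\ \ \forall U\subseteq V,\quad x\in\{0,1\}^E\Big\}.$$

Here $\delta(U)$ is the set of edges leaving $U$. The function $f:2^V\to\{0,\dots,k\}$ is given by an oracle and is *proper*: $f(\emptyset)=0$, $f(U)=f(V-U)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Pairwise connectivity requirements, which define the generalized Steiner network problem, give a proper function. Taking $f(U)=k$ for all $\emptyset\ne U\ne V$ gives the *$k$-edge-connected spanning subgraph problem*, or $k$-ECSS. We assume that $(IP)$ is feasible and write $OPT$ for its value.

The algorithm of [24] has ratio $2k$, and Jain [14] improved this to $2$. For $k$-ECSS, ratio $2$ is due to Khuller and Vishkin [15]. In general graphs $k$-ECSS is APX-hard for every $k\ge2$ (see [22]). We ask in which graphs the ratio can be brought arbitrarily close to $1$.

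Fix $h$, $k$ and $\varepsilon>0$, and let $G$ have no $K_h$ minor. Our main result is a deterministic polynomial-time $(1+\varepsilon)$-approximation for $k$-ECSS with arbitrary costs (Theorem 6.1). Unless $P=NP$, this covers every minor-closed class in which such a scheme can exist for $k\ge2$. Zero costs are allowed, so the result includes the augmentation of any subgraph of $G$ to $k$-edge-connectivity. Simple $K_h$-minor-free graphs have bounded edge-connectivity, so for them $k$ need not be fixed.

Under the same assumptions, we solve $(IP)$ for any proper $f\le k$ at cost at most $OPT+\varepsilon\,c(E)$ (Theorem 6.2). This is an approximation scheme when every vertex has a positive requirement and the costs lie within a constant factor of one another. It also yields one for arbitrary costs when every nontrivial cut has a positive requirement and edges may be duplicated. We do not obtain a $(1+\varepsilon)$-approximation for $(IP)$ with both $f$ and $c$ arbitrary.

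The closest earlier work concerns planar graphs. For unit costs, schemes were given by Czumaj, Grigni, Sissokho and Zhao [10] for $k=2$ and by Zheng [25] for $k=3$. Berger and Grigni [3] handled arbitrary costs for $k=2$. Neuwohner, Traub and Zenklusen [20] handled every $k$, as well as augmentation by one for fixed $k$, provided that the cost ratio is bounded. Planar schemes are also known for Steiner forest [2] and, with duplication, for Steiner requirements up to three [4, 6].

In minor-free graphs the standard tools are light spanners [5], contraction decomposition [11] and metric embeddings [17]. These replace an edge by a path, or simulate a contraction by buying $k$ copies of an edge. Neither operation is available in $(IP)$.

Our method builds on several earlier ideas. Analyzing local search by decomposing the union of two solutions goes back to [7, 19]. Optimizing over solutions or exchanges of bounded width appears in [8, 23], and repairing heavily covered cuts at small cost appears in [1]. We add two main ingredients. The first is a partition of a minor-free graph that keeps most small cuts intact. The second is a way to divide the repair of large cuts among many exchanges, using the sparse cycle bases of Geniet and Giocanti [12].

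Section 2 presents the algorithm, and Section 3 implements it. Section 4 constructs the partition. Sections 5 and 6 prove the performance guarantees, and Section 7 lists what remains open.

## 2 The Exchange Method

We identify a spanning subgraph with its edge set and write $\delta_S(U)=\delta(U)\cap S$. A *bond* is a minimal nonempty cut. In a connected graph, the bonds are the cuts both of whose sides are connected. Every cut is a disjoint union of bonds, and the symmetric difference of two cuts is a cut. We may assume $h\ge4$.

Let $H$ be a graph and $C$ a set of edges. The pair $(H,C)$ is *$w$-narrow* if the vertices of $H$ can be partitioned into *blocks*, placed at the leaves of a rooted binary tree, so that

- each block is incident with at most $w$ edges of $C$, and
- for each tree node, at most $w$ edges of $H$ leave the union of the blocks below it.

Neither the size of $C$ nor the structure of $H$ inside a block is restricted. The algorithm is given in Figure 1.

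```
Input:  A k-edge-connected K_h-minor-free graph G, costs c, and 0 < ε ≤ 1/4
Output: A k-edge-connected spanning subgraph S

1  w ← the constant of Lemma 2.1
2  S ← the 2k-approximate solution of [24]
3  Repeat ⌈2m ln(2k/ε)⌉ times
4     S ← a cheapest k-edge-connected S' with (S ∪ S', S △ S') w-narrow
5  Output S
```
Figure 1: The approximation scheme for $k$-ECSS.

Its guarantee follows from the next lemma, which is proved in Section 5.

**Lemma 2.1 [Main Lemma]** For all $h,k$ and $0<\varepsilon<1$ there is a $w$ with the following property. If $S$ and $O$ are $k$-edge-connected spanning subgraphs of a $K_h$-minor-free graph with $m$ edges, then there is a $k$-edge-connected spanning subgraph $S'$ such that $(S\cup S',S\triangle S')$ is $w$-narrow and

$$c(S)-c(S')\ \ge\ \frac{(1-2\varepsilon)\,c(S)-(1+\varepsilon)\,c(O)}{m}.$$

To prove it, we partition $S\cup O$ into narrow clusters and try to replace $S$ by $O$ in one cluster. The partition protects the small bonds of $S\cup O$. A large bond can still be violated, because its edges in $O$ may lie in other clusters. We repair such cuts with the primal-dual algorithm, in the following form.

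**Lemma 2.2** Let $f\le k$ be proper, $X\subseteq E$ and $z\in\mathbb R_+^E$. Suppose that $z(\delta(U)-A)\ge1$ whenever $|\delta_X(U)|<f(U)$ and $A$ is a set of fewer than $k$ edges. Then $X$ can be extended in polynomial time to a feasible solution of $(IP)$, at additional cost at most $2k\,c(z)$.

*Proof:* Run the $k$ phases of [24], starting from $X$. Phase $p$ covers the sets $U$ that have $f(U)\ge p$ and exactly $p-1$ chosen edges in $\delta(U)$. These sets define an uncrossable function [24, Theorem 3.5]. By hypothesis, the restriction of $z$ to the unchosen edges covers them fractionally. The phase runs in polynomial time and costs at most twice the value of a feasible dual solution [24, Lemma 2.1 and Section 4]. Hence it costs at most $2c(z)$. ■

## 3 Finding the Best Exchange

This section holds for all graphs. Both $k$ and $w$ are fixed.

**Lemma 3.1** Line 4 of Figure 1 can be executed in polynomial time.

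*Proof:* Call the edges of $S\triangle S'$ *changed*. A *piece* is a pair $(P,\Delta)$, where $P\subseteq V$, the set $\Delta\subseteq\delta(P)$ lists the changed edges leaving $P$, and $|\delta_S(P)\cup\Delta|\le w$. Since $S$ is connected, $\delta_S(P)$ determines $P$ up to complementation. So there are polynomially many pieces.

Split each edge at a midpoint into two half-edges, each carrying half of its cost. The *ports* of a piece are the midpoints of $\delta_S(P)\cup\Delta$. A partial solution specifies $S'$ on the edges incident with $P$. Its network consists of $P$, the adjacent midpoints, and the half-edges of $S'$ at $P$.

The *table* of a partial solution has an entry for each set $\sigma$ of ports and each $i,j\in\{0,1\}$. The entry is the minimum number of half-edges leaving a vertex set $I$ of the network, subject to three conditions: the ports in $I$ are exactly $\sigma$, $|P\cap I|\ge i$, and $|P-I|\ge j$. Entries are truncated at $k$, so a piece has a bounded number of possible tables.

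For each piece and table, in order of increasing $|P|$, we keep a cheapest partial solution built in one of two ways.

- *Block.* Choose at most $w$ changed edges incident with $P$, consistently with $\Delta$. Compute the table by minimum cut computations.
- *Join.* Combine solutions for two pieces whose vertex sets partition $P$ and which agree on the edges between them. Costs add. The new table is obtained from the two old ones by minimizing over the placements of their common ports.

The solutions that can be built for $P=V$ are exactly those for which $(S\cup S',S\triangle S')$ is $w$-narrow. Such a solution is $k$-edge-connected exactly when its entry for $i=j=1$ equals $k$. ■

For a general proper function, a table must also record which vertices a cut separates. We make this possible by giving every edge a small free capacity. Fix an integer $\Lambda\geq 1$ and call $X\subseteq E$ *nearly feasible* if

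$$\Lambda|\delta_X(U)|+|\delta(U)|\ \ge\ \Lambda f(U)\qquad\text{for all }U\subseteq V.\tag{1}$$

The next lemma is needed only for Theorem 6.2.

**Lemma 3.2** Given a nearly feasible $X$, we can find in polynomial time a cheapest nearly feasible $X'$ such that $(G,X\triangle X')$ is $w$-narrow.

*Proof:* Use pieces as above, now with $|\delta(P)|\le w$ and a port on every edge of $\delta(P)$. Give each half of an edge capacity $\Lambda+1$ if the edge is in $X'$, and capacity $1$ otherwise. Add $2^{-i}$ to the capacity of the $i$th half-edge, for $i=1,\dots,2m$.

For a set $U$ of vertices and midpoints, let $d(U)$ be the capacity leaving $U$, let $d_P(U)$ be the contribution of the half-edges at $P$, and put $f(U)=f(U\cap V)$. The perturbations sum to less than $1$. Hence $X'$ is nearly feasible exactly when $d(U)\ge\Lambda f(U)$ for all $U$.

A table for $P$ now stores, for each set $\sigma$ of ports, the minimum of $d_P(I)$ over the sets $I$ whose ports are $\sigma$, together with $I\cap P$ for one minimizer. The entry is blank if the minimum is at least $\Lambda k$. A stored set is left by at most $\Lambda k+w$ edges of $G$, and a stored value involves fewer than $\Lambda k$ perturbations. So there are polynomially many possible tables.

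A state consists of a piece, a table for $P$, and a guessed table for $V-P$. At a join $P=P_1\cup P_2$, put $P_0=V-P$. For each $i\in\{0,1,2\}$ we require the table of $V-P_i$ to arise by combining the tables of the other two sets. At the root, the table of $\emptyset$ is trivial. By induction up the tree and then down, all tables in a complete derivation are correct.

We test $d(U)\ge\Lambda f(U)$ on the following sets.

- At a join, we test each $U$ assembled from entries for $P_0,P_1,P_2$ that agree on common ports.
- At a block $P$, we test each $U$ assembled from an entry for $V-P$ and any compatible $I$ with $d_P(I)<\Lambda k$.

There are polynomially many tests, and a nearly feasible $X'$ passes them all. It remains to show that every other $X'$ fails one.

If $X'$ is not nearly feasible, there is a $p\geq 1$ such that a set $U$ minimizing $d(U)$ subject to $f(U)\ge p$ has $d(U)<\Lambda p$. Because of the perturbations, $d_P(U)\ne d(U)/2$ for every $P$. Walk down from the root as long as some child $P$ has $d_P(U)>d(U)/2$. At the node where the walk ends, every set $P$ whose table is used in the test has $d_P(U)<d(U)/2$.

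For each such $P$, let $I$ be the part of $U$ on $P$ and its adjacent midpoints. Let $I'$ be the stored minimizer with the same ports. The sets $I-I'$ and $I'-I$ contain no port, so

$$d(I-I')+d(I'-I)\ \le\ d_P(I)+d_P(I')\ <\ d(U).$$

By the choice of $U$, both sets have $f<p$. Replace every $I$ by its $I'$ to obtain a tested set $U'$ with $d(U')\le d(U)$. Then $f(U-U')<p$ and $f(U'-U)<p$, since on $V$ these are disjoint unions of such differences.

Properness gives $f(U\cap U')\le\max\{f(U'),f(U'-U)\}$ and $f(U)\le\max\{f(U\cap U'),f(U-U')\}$. Therefore $f(U')\ge p$, and $U'$ fails the test. ■

## 4 Clustering the Small Bonds

**Theorem 4.1** For all $h,K$ and $\varepsilon>0$ there is a $w$ such that the edges of every connected loopless $K_h$-minor-free multigraph $H$ have a random partition into *clusters* with two properties.

1. $(H,C)$ is $w$-narrow for every cluster $C$.
2. For each edge $e$, with probability at least $1-\varepsilon$, the cluster of $e$ contains every bond through $e$ of size at most $K$.

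We use two known results. In a rooted tree decomposition with bags $\beta(t)$, let $\sigma(t)$ be the intersection of $\beta(t)$ with the parent bag, empty at the root. Let $\alpha(t)$ be the union of the bags at or below $t$, minus $\sigma(t)$.

**Theorem 4.2 (Cygan et al. [9])** For every $K$ there is a $q$ such that every connected graph has a rooted tree decomposition with the following properties. For each non-root node $t$, the set $\alpha(t)$ is connected, its neighborhood is $\sigma(t)$, and $|\sigma(t)|\le q$. For each separation $(A,B)$ of order at most $K$ and each node $t$, one of $A\cap\beta(t)$ and $B\cap\beta(t)$ has at most $q$ elements.

**Theorem 4.3 (Klein, Plotkin and Rao [16])** For all $h$ and $\eta>0$ there is a $\rho$ such that the vertices of every $K_h$-minor-free graph have a random partition in which any two vertices of a part are at distance at most $\rho$ in the graph, and each edge joins different parts with probability at most $\eta$.

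*Proof of Theorem 4.1:* Apply Theorem 4.2 to the line graph of $H$, so that bags are sets of edges of $H$. After discarding empty bags, we may assume $\sigma(t)\ne\emptyset$ for every non-root $t$. Let $\mathrm{top}(e)$ be the highest node whose bag contains $e$.

**The graph of a bag.** Obtain $H_t$ from $H$ by contracting all edges outside $\beta(t)$, keeping loops and parallel edges. Call a vertex of $H_t$ *light* if it is incident with at most $q$ edges.

Every vertex created by contraction is light, because its edges lie in $\sigma(t)$ or in $\sigma(t')$ for a single child $t'$. For a child $t'$, the set $\alpha(t')$ contracts to one light vertex, whose edges are exactly $\sigma(t')$. In particular, an edge belongs to $\sigma(t')$ for at most two children $t'$.

Let $\Theta_t$ be the graph on $\beta(t)$ in which two edges are adjacent if they share a light vertex. It is the line graph of the graph obtained from $H_t$ by splitting every non-light vertex into leaves. The latter graph has bounded degree and no $K_h$ minor. Apply Theorem 4.3 to it, and assign each edge to the part of one of its ends.

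Put $r=q+1$. For small enough $\eta$, a union bound shows that we obtain a random partition of $\beta(t)$ into *cells* of bounded size, such that each ball of radius $r$ in $\Theta_t$ lies in one cell with probability at least $1-\varepsilon$.

**The clusters.** For each non-root $t$, merge all cells that come within $\Theta_t$-distance $2r$ of $\sigma(t)$ into one *inherited* cell. Cells still have size at most some $b=b(h,K,\varepsilon)$. Fix in advance an edge $s(t)\in\sigma(t)$.

Color the cells from the root down. The inherited cell of $t$ takes the color of the parent's cell containing $s(t)$, and every other cell takes a new color. An edge $e$ takes the color of its cell at $\mathrm{top}(e)$. The clusters are the color classes.

**Property 1.** The nodes having a cell of the color of $C$ form a subtree $\mathcal T_C$. Each of them has exactly one such cell, and at most $2b$ children in $\mathcal T_C$.

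The edges at a vertex $v$ of $H$ form a clique of the line graph, so some bag contains them all. Assign $v$ to the node of $\mathcal T_C$ nearest to that bag. Let $V_t$ be the set of vertices assigned to $t$.

If $e\in C$ is incident with $V_t$, then $e\in\beta(t)$, because $\mathrm{top}(e)\in\mathcal T_C$. So $e$ lies in $\sigma(t)$ or in the cell of its color at $t$. This leaves at most $q+b$ possibilities. If the ends of an edge are assigned to opposite sides of the tree edge above a non-root node $t'$ of $\mathcal T_C$, then the edge lies in $\sigma(t')$.

Take the nonempty sets $V_t$ as blocks. At each $t$, attach the subtrees of its children one at a time. Every set formed in this way is left by at most $(2b+1)q$ edges. This proves property 1.

**Property 2.** Let $\gamma=\delta(X)$ be a bond of size at most $K$. Let $A$ be the set of edges with an end in $X$, and $B$ the set of edges with an end outside $X$. In the line graph, $A$ and $B$ are connected and form a separation with $A\cap B=\gamma$.

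The nodes whose bags meet both $A$ and $B$ therefore form a subtree $\mathcal T_\gamma$. It contains $\mathrm{top}(e)$ for every $e\in\gamma$. Let $t_\gamma$ be its highest node. If $t\in\mathcal T_\gamma$ and $t\ne t_\gamma$, then $\sigma(t)$ meets both $A$ and $B$.

For $t\in\mathcal T_\gamma$, one of $A\cap\beta(t)$ and $B\cap\beta(t)$ has at most $q$ elements, say the first. This set is connected in $\Theta_t$. Indeed, $H[X]$ is connected, and every vertex of $H_t$ that contains a vertex of $X$ is light: either it was created by contraction, or all its edges lie in $A\cap\beta(t)$.

Let $Y_t(\gamma)$ consist of this set and its neighbors in $\Theta_t$. Then $Y_t(\gamma)$ has diameter at most $r$. It contains $\gamma\cap\beta(t)$, and it contains $s(t')$ for each child $t'\in\mathcal T_\gamma$. If $t\ne t_\gamma$, it meets $\sigma(t)$ and so lies in the inherited cell. Induction down $\mathcal T_\gamma$ gives:

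$(*)$ If $Y_{t_\gamma}(\gamma)$ lies in one cell, then $\gamma$ lies in one cluster.

Now fix $e$, and consider the bonds $\gamma\ni e$ of size at most $K$, if there are any. All their nodes $t_\gamma$ lie on the path from $\mathrm{top}(e)$ to the root. Let $t^*=t_{\gamma^*}$ be the highest. For $t$ on this path, put $e_t=e$ if $t=\mathrm{top}(e)$, and otherwise put $e_t=s(t')$, where $t'$ is the child of $t$ on the path. Then $e_t\in Y_t(\gamma)$ whenever $t\in\mathcal T_\gamma$.

Suppose $t=t_\gamma$ is strictly below $t^*$. Then $e_t\in Y_t(\gamma^*)$ is within distance $r$ of $\sigma(t)$. So $Y_t(\gamma)$ is within distance $2r$ of $\sigma(t)$, and it always lies in the inherited cell.

If instead $t_\gamma=t^*$, then $Y_{t^*}(\gamma)$ lies in the ball of radius $r$ about $e_{t^*}$. This one ball lies in a single cell with probability at least $1-\varepsilon$. In that event $(*)$ applies to all the bonds at once. ■

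We shall also use a standard consequence of matroid connectivity [21].

**Observation 4.4** If two bonds share an edge, then any two edges of their union lie in a common bond contained in the union.

## 5 Proof of Lemma 2.1

We begin with two lemmas that do not involve excluded minors. An edge is *$Q$-bad* for a spanning tree if it belongs to the tree and its fundamental cut has more than $Q$ edges.

**Lemma 5.1** For every $\eta>0$ there is a $Q(\eta)$ such that every connected multigraph has a random spanning tree for which each edge is $Q(\eta)$-bad with probability at most $\eta$.

*Proof:* By the minimax theorem, it suffices to treat non-negative edge weights of total $1$ and to find one tree whose bad edges weigh at most $\eta$. Put $\delta_0=\eta/6$. Given a tree $\tau$ whose $Q$-bad edges weigh $\mu$, we construct a tree whose $Q'$-bad edges weigh at most $\frac23\mu+\delta_0$, where $Q'$ depends only on $Q$ and $\delta_0$. Starting with $Q=1$, a bounded number of repetitions proves the lemma.

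For a tree edge $z$, let $N(z)$ be the set of non-tree edges in its fundamental cut. Put $p=\delta_0/(2Q)$, and choose $s$ with $(1-p)^s\le\delta_0/3$. Let $R=R_1\cup R_2$, where each $R_i$ independently samples every non-tree edge with probability $p$. Define *safe* edges as follows.

- A non-tree edge is safe if it is not in $R$.
- A tree edge $z$ that is not $Q$-bad is safe if $N(z)\cap R=\emptyset$.
- A $Q$-bad edge $z$ with $N(z)\cap R=\emptyset$ is safe if $|N(z)|<s$.
- A $Q$-bad edge $z$ with $N(z)\cap R\neq\emptyset$ is safe if $|N(z)-N(z')|<s$ for every tree edge $z'$ with $N(z')\cap R=N(z)\cap R$.

Each edge is unsafe with probability at most $\delta_0$. This is immediate except for a $Q$-bad $z$ with $|N(z)|\ge s$. In that case $R_1$ contains some $g\in N(z)$, except with probability at most $\delta_0/3$. Every relevant $z'$ then lies on the tree path of $g$. On each side of $z$ along this path, the sets $N(z)-N(z')$ form an increasing chain. The first of them with at least $s$ elements is missed by $R_2$ with probability at most $\delta_0/3$. If none of these three failures occurs, $z$ is safe.

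Fix $R$ so that the unsafe edges weigh at most $\delta_0$. Group the safe edges of the fourth kind into classes according to $N(z)\cap R$, and choose one representative of each class. No nonempty cut of $\tau\cup R$ consists of at most two representatives. Contracting all other edges of $\tau\cup R$ therefore leaves a 3-edge-connected graph or a single vertex.

As in [13], double the edges of this graph. By the Nash-Williams–Tutte theorem the result has three disjoint spanning trees, and each representative is avoided by one of them. So there is a set $I$ of representatives, whose classes carry at least a third of the weight of all classes, such that $(\tau\cup R)-I$ is connected. Extend $\tau-I$ to a spanning tree $\tau'$ using edges of $R$.

Safe edges of the first kind stay outside the tree. Those of the second and third kinds keep their fundamental cuts. Let $z\ne z_0$ lie in the class of $z_0\in I$. The symmetric difference of their old fundamental cuts has at most $2s$ edges and meets $\tau\cup R$ only in $z$ and $z_0$. It is therefore the fundamental cut of $z$ in $\tau'$. Thus $Q'=\max\{Q,2s\}$ works. ■

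**Lemma 5.2** Consider a matrix over $GF(2)$ with linearly independent columns, each containing at most $\varphi\geq 1$ ones. Let $X_1,\dots,X_n$ be disjoint sets of columns, and let $\ell\ge0$ be an integer. There are sets of rows $N_1,\dots,N_n$, with each row in at most $(\varphi+1)^{\ell+1}$ of them, such that the following holds. If a set $P$ of columns meets $X_a$ and $|P-X_a|\le\ell$, then some row of $N_a$ has an odd number of ones in $P$.

*Proof:* Suppose that $X_1^i,\dots,X_n^i$ are column sets, with each column in at most $\mu=(\varphi+1)^i$ of them. We claim that there are row sets $N_a^i$, with each row in at most $\mu$ of them, such that each submatrix $N_a^i\times X_a^i$ has full column rank.

Let $r_a$ be the rank function of the rows restricted to $X_a^i$. Apply the matroid union theorem [21] to $\mu$ copies of each row. It shows that the claim holds if, for every set $\mathcal R$ of rows,

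$$\sum_a\big(|X_a^i|-r_a(\text{rows outside }\mathcal R)\big)\ \le\ \mu|\mathcal R|.$$

Let $W$ be the space of vectors whose image under the matrix is supported on $\mathcal R$. The columns are independent, so $\dim W\le|\mathcal R|$. Choose a set $J$ of $\dim W$ coordinates on which $W$ projects injectively. The $a$th summand is the dimension of the subspace of $W$ supported on $X_a^i$, and so is at most $|J\cap X_a^i|$. The sum is at most $\mu|J|$, which proves the claim.

Start with $X_a^0=X_a$. Obtain $X_a^{i+1}$ from $X_a^i$ by adding every column that has a one in a row of $N_a^i$. Each column then lies in at most $(\varphi+1)^{i+1}$ sets. Put $N_a=N_a^0\cup\dots\cup N_a^\ell$. Each row lies in at most $\sum_{i\le \ell}(\varphi+1)^i\le(\varphi+1)^{\ell+1}$ of these.

Suppose that $P$ meets $X_a$ and every row of $N_a$ is even on $P$. For each $i\le\ell$, some row of $N_a^i$ is odd on the nonempty set $P\cap X_a^i$. That row has another one in $P-X_a^i$, so $P$ meets $X_a^{i+1}-X_a^i$. Hence $|P-X_a|\ge\ell+1$. ■

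The matrix will come from the following theorem. It extends to multigraphs by subdividing edges.

**Theorem 5.3 (Geniet and Giocanti [12])** For every $h$ there is a $\varphi$ such that the cycle space over $GF(2)$ of every $K_h$-minor-free graph is generated by a family of cycles that uses each edge at most $\varphi$ times.

We now construct the exchanges. Let $H=S\cup O$, and choose constants in this order:

$$\ell=k\,Q\!\left(\tfrac1{4k}\right),\quad F=(\varphi+1)^{\ell+1}+1,\quad \eta=\frac{\varepsilon}{8kF},\quad M=\lceil1/\eta\rceil,\quad K=Q(\eta).$$

It matters that $F$ does not depend on $\eta$.

Call two edges *neighbors* if they lie in a common bond of $H$ of size at most $K$. Apply Theorem 4.1 to $H$ with bond size $KM$. The *depth* of an edge is its distance, in the neighbor relation, from the edges of other clusters; it may be infinite. The *core* $D_C$ of a cluster $C$ consists of its edges of depth greater than $M$.

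By Observation 4.4, two edges at distance at most $M$ lie in a bond of size at most $KM$. So each edge is in a core with probability at least $1-\varepsilon$. Fix a partition with

$$\sum_C c(S\cap D_C)\ \ge\ (1-\varepsilon)\,c(S),\tag{2}$$

and put $S_C=(S-D_C)\cup(O\cap C)$ for each cluster $C$.

**Lemma 5.4** There are sets $A_C\subseteq H-S_C$ such that each $S_C\cup A_C$ is $k$-edge-connected and $\sum_Cc(A_C)\le\varepsilon\,c(H)$.

*Proof:* We construct a cheap random set $B$ and give each cluster a subset $B_C$ of it. The probabilities $\Pr[e\in B_C]$ will supply the fractional solution for Lemma 2.2.

**The set $B$.** Choose $j$ uniformly from $\{1,\dots,M\}$, and let $L$ be the set of edges of depth $j$. Apply Lemma 5.1 to $H/L$ with parameter $\eta$. Let $B$ consist of $L$ and the $K$-bad edges of the resulting tree. Each edge lies in $B$ with probability at most $2\eta$.

Let $Z_C$ be the set of edges of $C$ of depth greater than $j$, so that $D_C\subseteq Z_C$. We claim:

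$(**)$ If a cut of $H$ avoids $B$, then its intersection with $Z_C$ is also a cut of $H$.

Such a cut is a sum, over $GF(2)$, of fundamental cuts of size at most $K$. Hence it is a sum of bonds of $H$ that have size at most $K$ and avoid $L$. The depths in such a bond differ by at most one, so they are all below $j$ or all above $j$. In the second case they are all at least $2$, and the bond lies in one cluster. Each of these bonds is therefore contained in $Z_C$ or disjoint from it, which proves $(**)$.

**The sets $B_C$.** Let $\bar S=(S\cup B)/B$, a connected graph with edge set $S-B$. Its cuts are the sets $\delta_S(U)$ with $\delta_B(U)=\emptyset$. By $(**)$, a bond of $\bar S$ that meets $Z_C$ is contained in $Z_C$.

Draw a spanning tree $\tau$ of $\bar S$ from Lemma 5.1 with parameter $1/(4k)$. Form the incidence matrix whose rows are the cycles that Theorem 5.3 gives for $S\cup B$, and whose columns are the edges of $\bar S-\tau$. Its columns are independent. Indeed, an edge set that meets every generating cycle evenly is a cut of $S\cup B$, and every nonempty cut meets the connected spanning subgraph $B\cup\tau$.

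Apply Lemma 5.2, with one column set for each cluster $C$, namely the columns in $Z_C$. Let $B_C$ consist of $B\cap C$ and all edges of $B$ on the cycles assigned to $C$. Each edge of $B$ lies in at most $F$ of the sets $B_C$.

**Violated cuts.** Fix $C$ and $\emptyset\ne U\ne V$ with $|\delta_{S_C}(U)|<k$. We show that $B_C$ meets $\delta(U)$ with probability at least $3/4$. Put

$$P=\delta_S(U)-B,\qquad P_1=P\cap Z_C,\qquad P_2=P-Z_C.$$

Since $P_2\subseteq S_C$, we have $|P_2|<k$. Condition on $j$ and $B$, and consider two cases.

*Case 1: $P_1$ is a cut of $\bar S$, possibly empty.* Write $P_1=\delta_S(U_1)$ with $\delta_B(U_1)=\emptyset$. A cut of $H$ is determined by its edges in the connected spanning subgraph $S$. So $(**)$ gives $\delta_H(U_1)\subseteq Z_C$.

If $\delta_S(U)=P_1$, then $\delta_H(U)=\delta_H(U_1)\subseteq C$. In that case $S_C$ contains all of $\delta_O(U)$, which has at least $k$ edges, a contradiction.

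Thus $\delta_S(U)-P_1=\delta_S(U\triangle U_1)$ is a nonempty cut of $S$, and it has at least $k$ edges. One of them is missing from $S_C$ and so lies in $D_C\subseteq Z_C$. As it is not in $P_1$, it lies in $B$. This edge belongs to $B_C\cap\delta(U)$.

*Case 2: $P_1$ is not a cut of $\bar S$.* For $i=1,2$, add to $P_i$, over $GF(2)$, the fundamental cuts of the edges of $P_i\cap\tau$. This gives a set $\tilde P_i$ of columns that differs from $P_i$ by a cut of $\bar S$.

Fundamental cuts are bonds. So $\tilde P_1$ is a nonempty subset of $Z_C$, and $\tilde P_2$ avoids $Z_C$. With probability at least $3/4$, no edge of $P_2$ is $Q(\frac1{4k})$-bad for $\tau$, and then $|\tilde P_2|\le\ell$.

In that event, some cycle assigned to $C$ meets $\tilde P_1\cup\tilde P_2$ in an odd number of edges. Cycles meet cuts evenly, so it also meets $P$ oddly. It meets the cut $\delta_{S\cup B}(U)=P\cup\delta_B(U)$ evenly, and therefore contains an edge of $\delta_B(U)$. That edge lies in $B_C$.

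**The repair.** Let $z_C(e)=2\Pr[e\in B_C]$. A fixed set $A$ of fewer than $k$ edges meets $B$ with probability at most $2\eta k\le1/4$. Hence $z_C(\delta_H(U)-A)\ge2(\frac34-\frac14)=1$ for every $U$ violated by $S_C$. Lemma 2.2, applied in $H$, gives $A_C$ with $c(A_C)\le2k\,c(z_C)$. Finally $\sum_Cz_C(e)\le4F\eta$ for every $e$, so

$$\sum_Cc(A_C)\ \le\ 8kF\eta\,c(H)\ =\ \varepsilon\,c(H).\qquad■$$

Make each $A_C$ minimal under inclusion, and put $S'_C=S_C\cup A_C$. A single block may contain many edges of $A_C$, so narrowness has to be proved again. The argument is in the spirit of treewidth reduction [18].

**Lemma 5.5** Each pair $(S\cup S'_C,\ S\triangle S'_C)$ is $w$-narrow, for some $w$ depending only on $h,k,\varepsilon$.

*Proof:* The pair $(H,C)$ is $w_0$-narrow for a constant $w_0$, and $S\triangle S'_C\subseteq C\cup A_C$. We refine each block $P$ of the corresponding tree.

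Let $J$ be the subgraph of $S'_C-C$ induced by $P$. Call a vertex of $P$ an *anchor* if it is incident with an edge of $C$ or with an edge of $H$ leaving $P$. There are at most $3w_0$ anchors. At most $2w_0$ edges of $S\cup S'_C$ are incident with $P$ and are not in $J$.

Let $g\in A_C\cap J$, and note that $g\notin S$. By minimality, $g$ lies in a cut $\delta(U)$ with exactly $k$ edges of $S'_C$. This is a minimum cut, so both of its sides are connected in $S'_C$. Since $|\delta_S(U)|\ge k$, some edge of $S-S'_C\subseteq C$ also crosses it.

Every component of $J[U\cap P]$ contains an anchor. A component without one would be all of $U$, yet an edge of $C$ has an end in $U$. The same holds for $J[P-U]$. So some path of $J$ between two anchors meets $\delta(U)$ only in $g$. It follows that $g$ lies in a bond of $J$ of size at most $k$ that separates two anchors.

Consider a component of $J$ that meets $A_C$. Add a new vertex adjacent to its anchors. The resulting graph has no $K_{h+1}$ minor, and the new edges form a bond. Each bond found above extends to a bond of size at most $k+3w_0$ that contains a new edge. Fix one new edge $e_0$. By Observation 4.4, every edge of $A_C$ in the component shares with $e_0$ a bond of size at most $k+6w_0$.

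Apply Theorem 4.1 to this graph, with parameters $h+1$, $k+6w_0$ and $1/2$. In some outcome, one cluster contains all these edges of $A_C$. So the component, together with its edges of $A_C$, is $w_1$-narrow for a constant $w_1$.

Take each remaining component of $J$ as one block, and combine the trees of all components in any order. Substitute the result for the leaf $P$. This proves the lemma with $w=w_1+2w_0$. ■

By (2) and Lemma 5.4,

$$\sum_C\big(c(S)-c(S'_C)\big)\ \ge\ (1-\varepsilon)\,c(S)-c(O)-\varepsilon\big(c(S)+c(O)\big).$$

There are at most $m$ clusters. If the right-hand side is positive, the cheapest $S'_C$ satisfies Lemma 2.1. Otherwise $S'=S$ does. This completes the proof of Lemma 2.1.

## 6 Overall Performance Guarantee

**Theorem 6.1** For fixed $h,k$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given a $k$-edge-connected $K_h$-minor-free multigraph with non-negative edge costs, finds a $k$-edge-connected spanning subgraph of cost at most $(1+\varepsilon)OPT$.

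*Proof:* The algorithm of Figure 1 runs in polynomial time by Lemma 3.1. The random constructions of Sections 4 and 5 occur only in the analysis.

Put $\theta=\frac{1+\varepsilon}{1-2\varepsilon}OPT$, which is at most $(1+6\varepsilon)OPT$ for $\varepsilon\le1/4$. The cost of $S$ never increases. While it exceeds $\theta$, Lemma 2.1 shows that each iteration multiplies $c(S)-\theta$ by at most $1-\frac1{2m}$. Initially $c(S)\le2k\,OPT$. So at the end $c(S)\le\theta+\varepsilon\,OPT\le(1+7\varepsilon)OPT$. Rescale $\varepsilon$. ■

**Theorem 6.2** For fixed $h,k$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given a feasible instance of $(IP)$ on a connected $K_h$-minor-free multigraph and an oracle for the proper function $f\le k$, finds a feasible solution of cost at most $OPT+\varepsilon\,c(E)$.

*Proof:* Assume $\varepsilon<1$. Put $\Lambda=\lceil4k/\varepsilon\rceil$ and $K=\Lambda k$, and apply Theorem 4.1 to $G$. For a cluster $C$, let $D_C$ be the set of edges $e\in C$ such that $C$ contains every bond through $e$ of size at most $K$.

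Let $X$ be nearly feasible and let $O$ be optimal. We claim that $X_C=(X-D_C)\cup(O\cap C)$ is nearly feasible.

Suppose that $X_C$ violates (1) at $U$. By properness, some component $U_1$ of $G[U]$ has $f(U_1)\ge f(U)$, and some component $U_2$ of $G-U_1$ has $f(U_2)\ge f(U_1)$. Then $\delta(U_2)\subseteq\delta(U)$ is a bond that also violates (1), so it has fewer than $K$ edges. Since $X$ satisfies (1), this bond meets $D_C$ and hence lies in $C$. But then $X_C$ contains $\delta_O(U_2)$, a contradiction.

Each pair $(G,X\triangle X_C)$ is $w$-narrow, and

$$\mathbb E\sum_C\big(c(X)-c(X_C)\big)\ \ge\ c(X)-OPT-\varepsilon\,c(E).$$

While the right-hand side is positive, one application of Lemma 3.2 multiplies it by at most $1-1/m$. Start with $X=E$. After $\lceil m\ln(1/\varepsilon)\rceil$ applications, $c(X)\le OPT+2\varepsilon\,c(E)$.

By (1), every cut with $|\delta_X(U)|<f(U)$ has at least $\Lambda\ge2k$ edges. So Lemma 2.2 applies with $z_e=2/\Lambda$ for all $e$. It makes $X$ feasible at additional cost at most $4k\,c(E)/\Lambda\le\varepsilon\,c(E)$. Rescale $\varepsilon$. ■

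**Corollary 6.3** For fixed $h$ and $k$, covering a proper function $f\le k$ in $K_h$-minor-free graphs has a polynomial-time approximation scheme in each of the following cases.

1. Each edge may be used once, $f(\{v\})\ge1$ for every vertex $v$, and the costs are positive with bounded ratio.
2. Edges may be duplicated, $f(U)\ge1$ for all $\emptyset\ne U\ne V$, and the costs are arbitrary.

*Proof:* In the first case, keep only the $k$ cheapest edges of each parallel class. Then $m=O(|V|)$, while every solution has at least $|V|/2$ edges. So $c(E)=O(OPT)$.

In the second case, the greedy $(1+\varepsilon)$-spanner costs $O_{h,\varepsilon}(1)$ times a minimum spanning tree [5], and hence $O_{h,\varepsilon}(OPT)$. Replace $G$ by $k$ copies of each spanner edge. Routing an optimal solution along spanner paths and truncating multiplicities at $k$ gives a solution in this graph of cost at most $(1+\varepsilon)OPT$.

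In both cases, apply Theorem 6.2 with a sufficiently small error. ■

## 7 Concluding Remarks

The main open question is whether $(IP)$ has an approximation scheme in minor-free graphs for every bounded proper function and arbitrary costs. Our proof depends on the uniform requirement in Case 1 of Lemma 5.4, where every nonempty cut of $S$ must have $k$ edges. With mixed requirements, many exchanges may all rely on strengthening the same weakly connected vertex, and no single exchange need be able to pay for it.

The exponent of the running time depends on $h$, $k$ and $\varepsilon$, and it is very large. We do not know whether it can be made independent of these parameters, or whether $k$ can be part of the input for multigraphs.
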